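# Heavy tailed kernels give Nadaraya–Watson regression a universal strong law under a first moment: exact kernel and bandwidth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the Nadaraya–Watson estimate of a Banach space valued regression function on $\mathbb R^d$ converges almost surely at almost every point, for every distribution of the data. For kernels of algebraic decay $|u|^{-\beta}$ and bandwidths $n^{-1/p}$ with $d<\beta<p$, we prove that a finite first moment of the response suffices. This gives the universal strong law for conditional expectations sought by Kozek, Leslie and Schuster, with no modification of the estimate. Under monotonicity hypotheses we then find the exact boundary of this law. For power bandwidths it is a series test on the tail of the kernel. For compactly supported kernels it says that the bandwidth is halved $O(\log n/\log\log n)$ times in the first $n$ steps. Both tests come from explicit formulas for the weakest sufficient moment. The critical algebraic kernel requires exactly $L\log\log\log L$.

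## 1 Introduction

Kolmogorov's strong law recovers a mean whenever the mean exists. Its counterpart in regression asks us to recover $m(x)=\mathbb E[Y\mid X=x]$, almost surely and for almost every $x$, assuming only $\mathbb E\|Y\|<\infty$. For the kernel estimate of Nadaraya [10] and Watson [15], Devroye [3] and Greblicki, Krzyżak and Pawlak [5] proved convergence in probability under this assumption, and almost sure convergence for bounded $Y$. Kozek, Leslie and Schuster [8] called the almost sure statement the universal strong law of large numbers for conditional expectations, and looked for its minimal hypotheses. Their work is the closest to ours. It needs either more than a first moment or a restriction on the law of $X$.

The law was later obtained for other estimates: truncated ones by Algoet and Györfi [1], and recursive and nearest neighbor ones by Walk [12], [14]. The results of [13] and [7] for kernel estimates concern the integrated squared error, which is a different question. To our knowledge, the pointwise law under a first moment has not been established for the Nadaraya–Watson estimate itself.

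We prove it for kernels with a sufficiently heavy algebraic tail (Theorem 9). The Cauchy kernel with bandwidth $n^{-1/(d+4)}$ is an example. Such a tail prevents the denominator of the estimate from collapsing as the bandwidth shrinks, however singular the law of $X$ may be.

We then determine how heavy the tail must be (Theorem 11), and how rarely the bandwidth must be halved when there is no tail (Theorem 14). Both theorems give a necessary and sufficient moment condition, under the monotonicity hypotheses stated there. In particular, the window and Gaussian kernels also obey the law under a first moment if the bandwidth is updated only at the times $k!$. Piecewise constant bandwidths were used for the integrated error in [13]. Our counterexamples superpose many small independent obstructions, in the manner of Stein [11].

Throughout, $V\neq\{0\}$ is a separable Banach space, $(X,Y),(X_1,Y_1),\dots$ are i.i.d. in $\mathbb R^d\times V$, and $\mu$ is the law of $X$. The estimate is
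$$
m_n(x)=\frac{\sum_{i=1}^nY_i\,K((x-X_i)/h_n)}{\sum_{i=1}^nK((x-X_i)/h_n)},\qquad 0/0=0,\tag{1}
$$
where $K$ is the kernel and $h_n$ is the bandwidth. Background can be found in [6], especially Chapter 25.

## 2 Basics

Fix numbers $d<\beta<p$. The letters $c,C$ denote positive constants that do not depend on the running variables, and $a\asymp b$ means $ca\le b\le Ca$. Balls $B(x,r)$ are closed.

Let $H:[0,\infty)\to[0,1]$ be nonincreasing. We always assume that $K$ is Borel,
$$
K(u)\asymp H(|u|),\qquad H=1\text{ on }[0,1],\qquad H(r)\le C(1+r)^{-\beta},\tag{2}
$$
and
$$
h_n\text{ is nonincreasing},\qquad h_n\to0,\qquad h_n\ge cn^{-1/p}.\tag{3}
$$
Since $\beta$ can be lowered, $\beta<p$ is no restriction here. The window, Epanechnikov, Gaussian and Cauchy kernels satisfy (2) after a dilation, which only multiplies the bandwidths by a constant.

**Definition 1.** Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing. We say that $U(\psi)$ holds if, for every law of $(X,Y)$ with $\mathbb E\|Y\|\psi(\|Y\|)<\infty$, we have $m_n(x)\to m(x)$ almost surely for $\mu$-almost every $x$.

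Thus $U(1)$ is the universal strong law under a first moment. For $h>0$ put $H_h(x,z)=H(|x-z|/h)$, $P_h(x,z)=(1+|x-z|/h)^{-\beta}$, and
$$
S_h(x)=\int H_h(x,z)\,\mu(dz),\quad F_h(x)=\int P_h(x,z)\,\mu(dz),\quad b_h(x)=\mu(B(x,h/2)).\tag{4}
$$
Clearly $S_h\ge b_h$ and $F_h\ge cb_h$. The next lemma rests on the standard covering argument, see [4].

**Lemma 2.** *There is $\vartheta\in(0,1/2)$ such that, for all $\mu$, $x$, $z$, $R\ge1$ and $0<h'\le h$,*
$$
\int_{B(z,Rh)}\frac{d\mu}{b_h}\le CR^d,\tag{5}
$$
$$
\int\frac{P_h(\cdot,z)}{b_h}\,d\mu\le C,\qquad\int\frac{F_h}{b_h}\,d\mu\le C,\tag{6}
$$
$$
\int\Big(\frac{P_h(\cdot,z)}{b_h}\Big)^{1-\vartheta}d\mu\le CF_h(z)^\vartheta,\tag{7}
$$
$$
P_h(x,z)F_h(z)\le F_h(x),\qquad F_{h'}\ge(h'/h)^\beta F_h.\tag{8}
$$

**Proof.** Split $B(z,Rh)$ into at most $CR^d$ Borel sets $D$ of diameter at most $h/2$. On $D$ we have $b_h\ge\mu(D)$, which gives (5). Summing over dyadic $R$, we get $\int P_h(\cdot,z)^a/b_h\,d\mu\le C$ whenever $a\beta>d$. The case $a=1$ and Fubini's theorem give (6).

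Choose $\vartheta$ so small that $a=(1-2\vartheta)/(1-\vartheta)$ satisfies $a\beta>d$. The integrand in (7) equals $(P_h^a/b_h)^{1-\vartheta}P_h^\vartheta$, so Hölder's inequality proves (7). Finally, (8) follows by integrating $P_h(x,z)P_h(z,w)\le P_h(x,w)$ and $P_{h'}\ge(h'/h)^\beta P_h$. ∎

The following is known, see [3], [5]. We include its short proof.

**Lemma 3.** *Let $g\in L^1(\mu)$. For $\mu$-almost every $x$,*
$$
\liminf_{h\to0}\frac{b_h(x)}{h^d}>0,\qquad\lim_{h\to0}\frac1{S_h(x)}\int H_h(x,z)|g(z)-g(x)|\,\mu(dz)=0.\tag{9}
$$

**Proof.** By Besicovitch's differentiation theorem [9, Chapter 2], at $\mu$-almost every $x$ the derivative of Lebesgue measure with respect to $\mu$ is finite, and the $\mu$-averages of $|g-g(x)|$ over balls centered at $x$ tend to zero. The first fact is the first claim.

Given $\varepsilon>0$, choose $\delta$ so that these averages are at most $\varepsilon$ for radii up to $\delta$. On $B(x,\delta)$ the function $H_h(x,\cdot)$ is a mixture of indicators of such balls, open or closed. This region therefore contributes at most $\varepsilon$. Its complement contributes $O(H(\delta/h)/h^d)=o(1)$. ∎

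**Remark 4.** Given a sequence $\rho_k\downarrow0$, $k\ge0$, we write $P_k,F_k,b_k$ for $P_{\rho_k},F_{\rho_k},b_{\rho_k}$, and set
$$
\Gamma_M=\{x:\ b_k(x)\ge\rho_k^d/M\ \text{ and }\ F_k(x)\le M(k+1)^2b_k(x)\ \text{ for all }k\}.\tag{10}
$$
By (6), the function $\sum_k(k+1)^{-2}F_k/b_k$ is integrable. Together with (9), this shows that $\bigcup_{M\ge1}\Gamma_M$ has full measure. Constants in estimates over $\Gamma_M$ may depend on $M$.

Consider a partition of $\mathbb N$ into intervals $I$, with first elements $n_I$ and bandwidths $h_I=h_{n_I}$. Call it *admissible at $x$* if $n\le2n_I$ and $S_{h_I}(x)\le CS_{h_n}(x)$ for all $n\in I$. For admissible partitions depending measurably on $x\in\operatorname{supp}\mu$, define
$$
\sigma(x,z,y)=\sum_In_I\min\Big\{1,\Big(\frac{yH_{h_I}(x,z)}{n_IS_{h_I}(x)}\Big)^2\Big\}.\tag{11}
$$
This series yields our criterion for convergence.

**Theorem 5.** *Suppose that for every $\mu$ there are admissible partitions, and countably many sets $\Gamma$ whose union has full measure, such that*
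$$
\int_\Gamma\sigma(x,z,y)\,\mu(dx)\le C_\Gamma\,y\psi(y)\qquad(z\in\mathbb R^d,\ y\ge4).\tag{12}
$$
*Then $U(\psi)$ holds.*

**Proof.** Since $\sigma$ is nondecreasing in $y$, Fubini's theorem gives $\mathbb E\sigma(x,X,\|Y\|)<\infty$ for almost every $x$.

Take a dense sequence in $V$ starting with $0$, and let $Y^{(j)}$ be the nearest to $Y$ of its first $j$ terms. Then $Z^{(j)}=\|Y-Y^{(j)}\|\le\|Y\|$ decreases to zero. Hence $g_j(x)=\mathbb E[Z^{(j)}\mid X=x]\to0$ and $\|m(x)-\mathbb E[Y^{(j)}\mid X=x]\|\le g_j(x)$ almost everywhere. Fix an $x$ with all these properties, at which (9) holds for every $g_j$ and for the conditional probability of every value of every $Y^{(j)}$.

By (3) and (9), $nS_{h_n}(x)\ge c(x)n^{1-d/p}$. Let $W$ be a bounded real function of $Y$. By Bernstein's inequality, the sum $\sum_{i\le n}W(Y_i)K((x-X_i)/h_n)$ deviates from its mean by more than $\varepsilon nS_{h_n}(x)$ with probability at most $2\exp(-c_\varepsilon nS_{h_n}(x))$. These probabilities are summable. So, almost surely, the denominator in (1) is eventually at least $cnS_{h_n}(x)$, and the estimate built from $Y^{(j)}$ converges to $\mathbb E[Y^{(j)}\mid X=x]$.

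For large $n\in I$, the estimate built from $Y-Y^{(j)}$ has norm at most
$$
C\sum_{i\le2n_I}\xi_{I,i},\qquad\xi_{I,i}=\frac{Z_i^{(j)}H_{h_I}(x,X_i)}{n_IS_{h_I}(x)}.
$$
Both $\mathbb P(\max_{i\le 2n_I}\xi_{I,i}>1)$ and the variance of $\sum_{i\le2n_I}\min(1,\xi_{I,i})$ are at most $2n_I\mathbb E\min(1,\xi_{I,1}^2)$, which is summable over $I$. Also $2n_I\mathbb E\xi_{I,1}\to2g_j(x)$ by (9). Chebyshev's inequality and the Borel–Cantelli lemma now give $\limsup_I\sum_{i\le2n_I}\xi_{I,i}\le2g_j(x)$ almost surely.

Consequently $\limsup_n\|m_n(x)-m(x)\|\le Cg_j(x)$ almost surely. Let $j\to\infty$. ∎

Our criterion for divergence is stated in terms of finite configurations.

**Definition 6.** A *trap* $(\nu,\tau,\lambda)$ consists of a probability $\nu$ whose support $D\subset\mathbb R^d$ is finite, contains $0$ and has at least two points, a nonzero function $\tau:D\to\{0,1,2,\dots\}$, and a number $\lambda>0$. We require that, whenever $n=\tau(u)\ge1$,
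$$
n\sum_{w\in D}\nu(w)H\Big(\frac{|u-w|}{2h_n}\Big)\le\lambda\theta(u),\qquad\theta(u):=H\Big(\frac12+\frac{|u|}{h_n}\Big).\tag{13}
$$
Its *gain* is $g=\lambda^{-1}\sum_u\tau(u)\nu(u)$. Let $\tau^-,\tau^+$ be the least and greatest positive values of $\tau$, and put
$$
r^+=\max\Big(h_{\tau^-},\max_{u\in D}|u|\Big),\qquad r^-=\min\Big(h_{\tau^+},\min_{u\ne w\in D}|u-w|\Big).
$$
A *chain of order $J$* is a list of $J$ traps, all of whose atoms have mass at least $1/J$, such that
$$
r_1^+\le2^{-J^2},\qquad r_{i+1}^+\le2^{-J^2}r_i^-,\qquad\tau_{i+1}^-\ge2\tau_i^+.\tag{14}
$$

Condition (13) says that one response of size $\lambda$ at the origin is visible in the estimate at $u$ at time $\tau(u)$.

**Theorem 7.** *Suppose that for every $M\in\mathbb N$ there are chains of arbitrarily large order whose traps all satisfy*
$$
g\ge M^3\psi(M\lambda).\tag{15}
$$
*Then $U(\psi)$ fails. More precisely, there are a compactly supported $\mu$ and $f\ge0$ with $\int f\psi(f)\,d\mu<\infty$ such that, for $Y=f(X)$, we have $\limsup_nm_n(x)=\infty$ almost surely for $\mu$-almost every $x$.*

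**Proof.** For $M=1,2,\dots$ choose such a chain, of order $J_M$. Number all their traps consecutively by $j\ge1$. Let $\pi_j$ be the product of the smallest masses of the first $j$ traps, and put $r_0^-=1$, $\tau_0^+=0$. By (14) and (3), the traps of the $M$th chain satisfy
$$
\pi_j\ge c_MJ_M^{-J_M},\quad r_j^+/r_{j-1}^-\le C_M2^{-J_M^2},\quad\tau_j^-\ge c2^{pJ_M^2},\quad j\le C_M+J_M,
$$
where $c_M,C_M$ depend only on the earlier chains. Taking each $J_M$ large enough, we obtain for all $j$
$$
r_j^+\le\frac{r_{j-1}^-}8,\quad\tau_j^-\ge2\tau_{j-1}^+,\quad H\Big(\frac{r_{j-1}^-}{2r_j^+}\Big)\le\pi_j,\quad\tau_j^-\pi_j\ge j.\tag{16}
$$

Let $\mu$ be the law of $\sum_ju_j$, where the digits $u_j$ are independent with laws $\nu_j$. Since $\sum_{i>j}r_i^+\le r_j^-/7$, the digits after the $j$th change the distance between two points by at most $r_j^-/2$. In particular a point determines its digits. The measure $\mu$ has no atoms, because the largest masses of the traps in a chain have product at most $(1-1/J_M)^{J_M}\le1/e$.

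For $j$ in the $M$th chain put $e_j=1/(J_M\lambda_jg_j)$. As $\lambda_jg_j\ge\tau_j^+/J_M$, we have $e_j\le1/\tau_j^+\le\pi_j$. For each string $\omega$ of $j-1$ digits, of probability $\pi(\omega)$, we can therefore choose a set $A_{j,\omega}$ of measure $e_j$ among the points whose digits begin with $(\omega,0)$. Put
$$
f_j=\sum_\omega M\lambda_j\pi(\omega)\mathbf 1_{A_{j,\omega}},\qquad f=\sup_jf_j.
$$
By (15),
$$
\int f_j\psi(f_j)\,d\mu\le e_jM\lambda_j\psi(M\lambda_j)\le\frac1{J_MM^2}.
$$
The sum over $j$ is finite. So the supremum is attained almost everywhere, and $\int f\psi(f)\,d\mu<\infty$.

Under $\mu$, the variables $e_j\tau_j(u_j)$ are independent, lie in $[0,1]$ and have mean $1/J_M$. Their sum is therefore infinite almost everywhere. Fix an $x$ where this happens, and consider the indices $j$ with $n=\tau_j(u_j)\ge1$. Write $\omega=(u_1,\dots,u_{j-1})$.

The event that $X_i\in A_{j,\omega}$ for some $i\in(n/2,n]$ has probability at least $e_jn/4$. By (16), different $j$ use disjoint sets of observations. Hence infinitely many of these events occur almost surely. On such an event $|x-X_i|\le|u_j|+h_n/2$, so the numerator in (1) is at least $cM\Lambda_j$, where $\Lambda_j=\pi(\omega)\lambda_j\theta_j(u_j)$.

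It remains to bound the denominator. The term $w=u$ in (13) shows that $\Lambda_j\ge n\pi_j\ge j$. A point whose digits begin with $(\omega,w)$ is at distance at least $|u_j-w|/2$ from $x$. A point whose digits do not begin with $\omega$ is at distance at least $r_{j-1}^-/2$. Thus (13) and (16) give
$$
nS_{h_n}(x)\le\Lambda_j+n\pi_j\le2\Lambda_j.
$$
By the exponential Markov inequality,
$$
\mathbb P\Big(\sum_{i\le n}H_{h_n}(x,X_i)\ge5\Lambda_j\Big)\le e^{2(e-1)\Lambda_j-5\Lambda_j}\le e^{-j}.
$$
So, almost surely, $m_n(x)\ge cM$ for infinitely many $j$, and $M\to\infty$ along them. Multiplying $f$ by a unit vector gives a counterexample in $V$. ∎

The simplest traps lie on a line. Let $\mathbf e$ be the first coordinate vector.

**Lemma 8.** *Let $T\ge2$, and let $t_1,\dots,t_T$ be positive integers with $t_{l+1}\ge2t_l$ and $h_{t_{l+1}}\le h_{t_l}/4$. There is a trap with $\tau^-=t_1$, $\tau^+=t_T$, $r^+=h_{t_1}$, $r^-=h_{t_T}$, with all masses at least $t_1/(2t_T)$, and with*
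$$
g=\frac T{2+W},\quad\lambda\le(2+W)t_1,\quad\text{where }\ W=\max_l\sum_{i<l}\frac{t_l}{t_i}H\Big(\frac{h_{t_i}}{8h_{t_l}}\Big).\tag{17}
$$

**Proof.** Take $u_l=h_{t_l}\mathbf e/2$ for $l<T$, and $u_T=0$. Put $\tau(u_l)=t_l$ and $\nu(u_l)=\lambda_0/t_l$, where $\lambda_0\in[t_1/2,t_1]$ normalizes $\nu$. Then $\theta(u_l)=1$, and $|u_i-u_l|\ge h_{t_i}/4$ for $i<l$. In (13) at $u_l$, the atoms with $i\ge l$ contribute at most $2\lambda_0$ and the others at most $W\lambda_0$. Take $\lambda=(2+W)\lambda_0$. ∎

## 3 Main Results

Put $\kappa=1-\beta/p>0$. We begin with the universal strong law for algebraic kernels.

**Theorem 9.** *Let $K(u)\asymp(1+|u|)^{-\beta}$, where $d<\beta<p$, and suppose that $nh_n^p\le Cn'h_{n'}^p$ for all $n\le n'$. Then $U(1)$ holds: whenever $\mathbb E\|Y\|<\infty$,*
$$
m_n(x)\to m(x)\quad\text{almost surely, for }\mu\text{-almost every }x.\tag{18}
$$

**Proof.** Here $S_h\asymp F_h$. By (8) and the hypothesis on $h_n$, the dyadic intervals are admissible. Take $\rho_k=h_{2^k}$, fix $z,y$, and put $A_k=2^kF_k(z)$. Again by (8),
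$$
A_l\ge c2^{\kappa(l-k)}A_k\qquad(k\le l).\tag{19}
$$
Let $w=yP_k(x,z)/F_k(x)$. The $k$th term $\sigma_k$ of (11) satisfies
$$
\sigma_k\le C\min(2^k,2^{-k}w^2)\le C\min(2^{-k}w^2,\ 2^{k\vartheta}w^{1-\vartheta}).
$$
By (8), $2^{-k}w\le y/A_k$. Hence (6) and (7) give
$$
\int\sigma_k\,d\mu\le Cy\min\big\{y/A_k,\ (A_k/y)^\vartheta\big\}.\tag{20}
$$
By (19), these bounds decrease geometrically on both sides of the first $k$ with $A_k>y$. Their sum is at most $Cy$, and Theorem 5 applies. ∎

We turn to the exact dependence on the kernel.

**Definition 10.** Let $L(r)=r^pH(r)$. The kernel is *heavy tailed* if, on $[1,\infty)$, $L$ is nondecreasing and $r^\beta H(r)$ is nonincreasing. For such a kernel put $\ell_t=L(2^{t/p})$ and, for $t\ge1$,
$$
R_t=(t\ell_t)^{1/(p-d)},\qquad v_t=R_t^dH(R_t)=\frac{L(R_t)}{t\ell_t}.\tag{21}
$$
Finally, put
$$
T(y)=\lceil\log_2\log_2(4+y)\rceil,\qquad\Psi(y)=1+\sum_{t=1}^{T(y)}v_t.\tag{22}
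$$

For a heavy tailed kernel, $R_t\ge1$ increases, $v_t\in(0,1]$ decreases, and
$$
H(ar)\ge a^{-p}H(r)\quad(a\ge1,\ r\ge0),\qquad H(ar)\le a^{-\beta}H(r)\quad(a,r\ge1).\tag{23}
$$

**Theorem 11.** *Let $h_n\asymp n^{-1/p}$.*

*i) If $L(r)\to0$ as $r\to\infty$, then $U(1)$ fails.*

*ii) If the kernel is heavy tailed, then*
$$
U(\psi)\ \text{holds}\iff\liminf_{y\to\infty}\frac{\psi(y)}{\Psi(y)}>0.\tag{24}
$$
*In particular, $U(1)$ holds if and only if $\sum_tv_t<\infty$.*

**Proof.** i) Choose an integer $q\ge2$ with $h_{qn}\le h_n/4$ for all $n$. Apply Lemma 8 with $t_l=Nq^l$. Uniformly in $N$,
$$
W\le C\sum_{s=1}^TL(cq^{s/p})=o(T).
$$
Given $M$, fix $T$ so that $g\ge M^3$ for every $N$. The masses are at least $q^{-T}$. Rapidly increasing values of $N$ then produce chains of every order $J\ge q^T$, and Theorem 7 applies.

ii) *Sufficiency.* It is enough to prove $U(\Psi)$. Take $\rho_k=2^{-k/p}$. By (23), the dyadic intervals are admissible, and replacing $h_{2^k}$ by $\rho_k$ changes (11) by a bounded factor. Fix $M$ and $z$. We claim that, for $y\ge4$,
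$$
Q(y):=\sum_{k\ge0}2^k\mu\{x\in\Gamma_M:\ 2^kS_{\rho_k}(x)\le yH_{\rho_k}(x,z)\}\le Cy\Psi(y).\tag{25}
$$
This implies (12). Indeed, $\min(1,a^2)\le4\sum_{j\ge0}4^{-j}\mathbf 1\{a\ge2^{-j}\}$ and $\Psi(2^jy)\le\Psi(y)+j$, so
$$
\int_{\Gamma_M}\sigma\,d\mu\le C\sum_{j\ge0}4^{-j}Q(2^jy)\le Cy\Psi(y).
$$

To prove (25), put $\chi_s=H(2^{s/p})=2^{-s}\ell_s$ and $\eta_s=2^{sd/p}\chi_s$ for integers $s\ge0$. By (23), the ratios $\chi_{s+1}/\chi_s$ and $\eta_{s+1}/\eta_s$ are bounded by a constant less than one, and $\eta_s\ge2^{-s}$. Define
$$
E_{k,s}=\{x\in\Gamma_M:\ |x-z|\le2^{s/p}\rho_k,\ \ 2^kS_{\rho_k}(x)\le2y\chi_s\},\qquad u_{k,s}=\frac{2^k\mu(E_{k,s})}y.
$$
A point counted in the $k$th term of (25) belongs to $E_{k,s}$ for the least $s$ with $|x-z|\le2^{s/p}\rho_k$. So $Q(y)\le y\sum_{k,s}u_{k,s}$. On $E_{k,s}$ we have $b_k\le2^{1-k}y\chi_s$, and (5) gives
$$
u_{k,s}\le C\eta_s.\tag{26}
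$$

Fix $s$ and write $T=T(y)$. If $E_{k,s}\ne\emptyset$, then (10) gives $2^{k(1-d/p)}\le2My$, whence $(k+1)^2\le C4^T$. If there is such a $k$, take the largest one and choose $x\in E_{k,s}$. For $i\le k$, every $w\in E_{i,s}$ satisfies
$$
|x-w|\le2\cdot2^{(k-i+s)/p}\rho_k.\tag{27}
$$
So $H_{\rho_k}(x,w)\ge c\chi_{k-i+s}$. A sum of distinct terms of $(\chi_j)$ is at most a constant times its largest term. Therefore
$$
2y\chi_s\ge2^kS_{\rho_k}(x)\ge c2^k\sum_{i\le k}\chi_{k-i+s}\,\mu(E_{i,s}),
$$
that is,
$$
\sum_{i\le k}u_{i,s}\,\ell_{k-i+s}\le C\ell_s.\tag{28}
$$
Let $N_s$ be the least $t\ge1$ with $R_t\ge2^{s/p}$. By (21), $\ell_s/\ell_{N_s}\le N_s\eta_s$. Use (26) when $k-i<N_s$, and (28) for the other indices. This yields
$$
\sum_iu_{i,s}\le CN_s\eta_s.\tag{29}
$$

We need a second bound on the same sum. By (27) and (10),
$$
c2^k2^{-(k-i+s)\beta/p}\mu(E_{i,s})\le2^kF_k(x)\le C4^Ty\chi_s\le C4^Ty2^{-s\beta/p}.
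$$
Thus $u_{i,s}\le C4^T2^{-\kappa(k-i)}$. The indices with $k-i\ge(2T+s)/\kappa$ contribute at most $C2^{-s}\le C\eta_s$. Applying (26) to the others, we get
$$
\sum_iu_{i,s}\le C(T+s)\eta_s.\tag{30}
$$

Since $\sum_ss\eta_s<\infty$, inequalities (29) and (30) give
$$
\frac{Q(y)}y\le C+C\sum_s\eta_s\min(N_s,T)=C+C\sum_{t=0}^{T-1}\ \sum_{s:\,N_s>t}\eta_s.
$$
For $t\ge1$, the condition $N_s>t$ means $2^{s/p}>R_t$, so the inner sum is at most $Cv_t$. This proves (25).

*Necessity.* Put $\alpha=(p-\beta)/(p-d)<1$. From (21) and (23), for $t\le t'$,
$$
\Big(\frac{t'}t\Big)^{1/(p-d)}\le\frac{R_{t'}}{R_t}\le(1+t'-t)^{1/(p-d)}\,2^{\alpha(t'-t)/p}.\tag{31}
$$
In particular $R_t\le C2^{t/p}$.

Let $T\ge1$ and $N\ge2^T$. For $1\le t\le T$ put
$$
a_t=(2^t/N)^{1/p},\qquad\tau_t=\lceil(R_t/a_t)^p\rceil,\qquad D_t=a_t\Big(\mathbf e+\frac{c_0}{\lceil R_t\rceil}\{1,\dots,\lceil R_t\rceil\}^d\Big),
$$
where $c_0\sqrt d=2^{1/(2p)}-1$. Then $h_{\tau_t}\asymp a_t/R_t$, which is comparable to the mesh of $D_t$. Points of $D_t$ have norm between $a_t$ and $2^{1/(2p)}a_t$. Hence distinct grids $D_t,D_{t'}$ are at distance at least $c\max(a_t,a_{t'})$.

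Spread the mass $\lambda_0v_t/\tau_t$ uniformly on $D_t$, and set $\tau=\tau_t$ there. Give the origin the same mass as the set $D_1$, and set $\tau(0)=0$. Choose $\lambda_0$ to make the total mass one.

Let $u\in D_t$. By (23), $\theta(u)\ge cH(R_t)$. We bound the left side of (13) in three parts.

(a) The grid $D_t$ contributes at most
$$
\lambda_0v_tR_t^{-d}\sum_{j\in\mathbb Z^d}H(c|j|)\le C\lambda_0H(R_t).
$$

(b) A grid $D_{t'}$ with $t'<t$ contributes at most
$$
C\lambda_0H(R_t)\frac{\tau_t}{\tau_{t'}}\le C\lambda_0H(R_t)(1+t-t')^{p/(p-d)}\,2^{-(1-\alpha)(t-t')},
$$
by (31). The origin obeys the same bound with $t'=1$. These terms add up to at most $C\lambda_0H(R_t)$.

(c) A grid $D_{t'}$ with $t'>t$ contributes at most
$$
C\lambda_0v_{t'}\frac{\tau_t}{\tau_{t'}}H\big(2^{(t'-t)/p}R_t\big)\le C\lambda_0\frac{v_{t'}}{R_{t'}^p}L\big(2^{(t'-t)/p}R_t\big)\le C\lambda_0\frac{v_{t'}\ell_{t'}}{R_{t'}^p}=C\lambda_0\frac{H(R_{t'})}{t'}.
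$$
Here we used $R_t\le C2^{t/p}$ and $L(Cr)\le C^pL(r)$. By (23) and (31), $H(R_{t'})\le H(R_t)(t/t')^{\beta/(p-d)}$. So these terms also add up to at most $C\lambda_0H(R_t)$.

We have obtained a trap with $\lambda=C\lambda_0$ and
$$
g\ge c\sum_{t\le T}v_t.\tag{32}
$$
All of $R_t$, $1/v_t$ and $\tau_t/\tau_{t'}$ are at most $2^{CT}$. Hence there is an integer $C_0$, independent of $N$ and $T$, such that with $J=2^{C_0T}$ all masses are at least $1/J$ and
$$
N/J\le\tau^\pm\le JN,\qquad N^{-1/p}/J\le r^\pm\le JN^{-1/p},\qquad\lambda\le JN.
$$
For fixed $M$ and large $T$, the choices $N=2^{iJ^3}$, $1\le i\le J$, therefore give a chain of order $J$ in which $M\lambda\le2^{J^5}$.

Now suppose that the lower limit in (24) is zero. Given $M$ and $\varepsilon>0$, take an arbitrarily large $y$ with $\psi(y)\le\varepsilon\Psi(y)$, and let $T=\lfloor T(y)/(6C_0)\rfloor$. Then $2^{J^5}\le y$. Since $v_t$ decreases, (32) gives
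$$
g\ge c\Psi(y)\ge(c/\varepsilon)\psi(M\lambda).
$$
For small $\varepsilon$ this is (15), and Theorem 7 completes the proof. ∎

For concrete kernels the test reads as follows.

**Corollary 12.** *Let $h_n\asymp n^{-1/p}$.*

*i) If $K(u)\asymp(1+|u|)^{-a}$ with $a>d$, then $U(1)$ holds if and only if $a<p$.*

*ii) If $K(u)\asymp(1+|u|)^{-p}$, then $U(\psi)$ holds if and only if $\liminf_{y\to\infty}\psi(y)/\log\log\log y>0$.*

*iii) If $K(u)\asymp(1+|u|)^{-p}(\log\log(16+|u|))^a$ with $a\ge0$, then $U(1)$ holds if and only if $a>1$.*

**Proof.** In ii), take $H(r)=\min(1,r^{-p})$, so that $v_t=1/t$. This also settles the case $a=p$ of i). The cases $a<p$ and $a>p$ are Theorem 9 and Theorem 11 i).

In iii), take $L(r)=(\log\log\max(r,r_0)/\log\log r_0)^a$ for $r\ge1$. This kernel is heavy tailed when $r_0$ is large. For large $t$ we have $v_t\asymp(\log\log t)^a/(t(\log t)^a)$, which is summable exactly when $a>1$. ∎

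Next we consider the dependence on the bandwidth.

**Definition 13.** The *halving times* are $n_0=1$ and $n_{k+1}=\min\{n:h_n\le h_{n_k}/2\}$. Put $q_k=n_{k+1}/n_k$. The bandwidth sequence is *regular* if
$$
n_kh_{n_k}^p\le Cn_lh_{n_l}^p\quad\text{and}\quad q_k\le Cq_l\qquad(k\le l).\tag{33}
$$
For $y\ge4$ define
$$
\mathcal N(y)=\#\{k\ge0:n_k\le y\},\qquad\Theta(y)=1+\frac{\mathcal N(y)\log\mathcal N(y)}{\log y}.\tag{34}
$$

**Theorem 14.** *Let the bandwidth sequence be regular.*

*i) If $\liminf_{y\to\infty}\psi(y)/\Theta(y)>0$, then $U(\psi)$ holds for every kernel satisfying (2).*

*ii) If this lower limit is zero, then $U(\psi)$ fails for every such kernel with compact support.*

**Proof.** Take $\rho_k=h_{n_k}$. By (33),
$$
n_l/n_k\ge c(\rho_k/\rho_l)^p\ge c2^{p(l-k)}\qquad(k\le l).\tag{35}
$$

i) For $n\in[n_k,n_{k+1})$ we have $S_{h_n}\ge b_k$ and $H_{h_n}\le CP_k$. Partition this interval according to the pair
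$$
\big(\lfloor\log_2n\rfloor,\ \lfloor\log_2(S_{h_n}(x)/b_k(x))\rfloor\big).
$$
Both entries are monotone in $n$, so the partition is admissible.

Fix $z$ and $y\ge4$. Let $\sigma_k$ be the part of (11) coming from $[n_k,n_{k+1})$, and put $w=yP_k(x,z)/b_k(x)$. Summing first over the first entry of the pair, and then over the second, we get
$$
\sigma_k\le C\sum_{j\ge0}\min\Big\{n_{k+1},\ 2^{-j}w,\ \frac{4^{-j}w^2}{n_k}\Big\}\le C\min\Big\{w,\ \frac{w^2}{n_k},\ n_{k+1}^\vartheta w^{1-\vartheta}\Big\}.\tag{36}
$$
In particular $\int\sigma_k\,d\mu\le Cy$ for every $k$, by (6).

Put $A_k=n_kF_k(z)$. By (8) and (35),
$$
A_l\ge c(n_l/n_k)^\kappa A_k\qquad(k\le l).\tag{37}
$$
Let $k_0$ be the first index with $A_{k_0}>y$, and let $j_0=\lceil1/\kappa\rceil$. By (33) and (37), $n_{k+1}F_k(z)=q_kA_k\le CA_{k+j_0}$. So (36) and (7) give
$$
\int\sigma_k\,d\mu\le Cy(A_{k+j_0}/y)^\vartheta.
$$
By (35) and (37), the sum of these bounds over $k<k_0-j_0$ is at most $Cy$. Hence all $k<k_0$ together contribute at most $Cy$.

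Write $\mathcal N=\mathcal N(y)$ and $\gamma=1+(\log y)/\mathcal N$. Since $A_k\le n_k$, we have $k_0\ge\mathcal N$. For $k\ge\mathcal N$,
$$
y<n_{\mathcal N}=q_0\cdots q_{\mathcal N-1}\le(Cq_k)^{\mathcal N},
$$
so $\log q_k\ge\gamma-C$. Using this when $\gamma\ge2C$, and (35) otherwise, we obtain
$$
n_l/n_k\ge ce^{c\gamma(l-k)}\qquad(\mathcal N\le k\le l).\tag{38}
$$

Let $x\in\Gamma_M$ and $k\ge k_0$. The two conditions in (10), with (8), (37) and (38), give
$$
\frac w{n_k}\le\frac{My}{n_k\rho_k^d}\le Cyn_k^{-\kappa}\le Ce^{\gamma\mathcal N-c\gamma(k-\mathcal N)},\tag{39}
$$
$$
\frac w{n_k}\le\frac y{A_k}\cdot\frac{F_k(x)}{b_k(x)}\le C(k+1)^2e^{-c\gamma(k-k_0)}.\tag{40}
$$
By (36) and (6), $\int_{\Gamma_M}\sigma_k\,d\mu\le Cy\min(1,\sup_{\Gamma_M}w/n_k)$. By (39), the indices $k\ge C_1\mathcal N$ contribute at most $Cy$ if $C_1$ is a large constant. By (40), the remaining indices contribute at most
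$$
Cy\sum_{j\ge0}\min(1,\mathcal N^2e^{-c\gamma j})\le Cy\Big(1+\frac{\log\mathcal N}\gamma\Big)\le Cy\Theta(y).
$$
Since $\Theta\le C\psi$, Theorem 5 applies.

ii) By (35) and compact support, there is an integer $q\ge2$ with $H(2^q/8)=0$ and $n_{k+q}\ge2n_k$ for all $k$. Apply Lemma 8 with $t_l=n_{k+ql}$. Then $W=0$. The resulting trap has gain $T/2$, masses at least $n_k/(2n_{k+qT})$, and $\lambda\le2n_{k+q}$.

Given $M$ and a small $\varepsilon>0$, take an arbitrarily large $y$ with $\psi(y)\le\varepsilon\Theta(y)$. In particular $\Theta(y)\ge1/\varepsilon$. Put
$$
\mathcal N=\mathcal N(y),\qquad J=\lfloor\mathcal N^{1/4}\rfloor,\qquad T=\lfloor\Theta(y)/(100q)\rfloor.
$$
By (35), $\mathcal N\le C\log y$, so $T\le C\log\mathcal N$. For large $y$, telescoping gives
$$
\sum_{\mathcal N/4\le k\le\mathcal N/2}\log\frac{n_{k+qT}}{n_k}\le qT\log y\le\frac{\mathcal N\log\mathcal N}{50}.
$$
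Since $\log(J/2)\ge(\log\mathcal N)/5$, at most $\mathcal N/10$ of these indices have $n_{k+qT}/n_k>J/2$. At least $\mathcal N/8$ indices remain. Among them we can choose $J$ with mutual distances at least $2J^2$.

Their traps have masses at least $1/J$. They satisfy (14), because $qT\le J^2$ and $\rho_{k+1}\le\rho_k/2$. By (35), they also satisfy $M\lambda\le CM2^{-p\mathcal N/2}y\le y$. Hence
$$
g=T/2\ge c\Theta(y)\ge(c/\varepsilon)\psi(M\lambda).
$$
For small $\varepsilon$ this is (15), and Theorem 7 applies. ∎

The case $\psi=1$ gives the following.

**Corollary 15.** *For a regular bandwidth sequence and a compactly supported kernel, $U(1)$ holds if and only if*
$$
\mathcal N(n)=O\Big(\frac{\log n}{\log\log n}\Big).\tag{41}
$$
*For regular bandwidth sequences, (41) is sufficient for every kernel satisfying (2).*

**Remark 16.** We compare the two ways of obtaining the law under a first moment.

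i) The customary bandwidth for smoothness $s\le2$ has $p=d+2s$. Every algebraic kernel with $d+s<\beta<d+2s$ has a finite absolute moment of order $s$ and satisfies Theorem 9. The Cauchy kernel has $\beta=d+1$, so it obeys the law for both $p=d+2$ and $p=d+4$.

ii) For $d=1$, let $\varphi(u)=u(1+u^{2j})^{-1/(2j)}$, $j\in\mathbb N$, be the algebraic sigmoid. By the mean value formula in [2, (20)], the bell function $K(u)=\frac14(\varphi(u+1)-\varphi(u-1))$ is comparable to $(1+|u|)^{-2j-1}$. With $h_n=n^{-1/5}$, it needs only a first moment when $j=1$, and exactly $L\log\log\log L$ when $j=2$.

iii) Bandwidths $h_n\asymp n^{-1/p}$ are regular and violate (41). The sequence $h_n=(k!)^{-1/p}$ for $k!\le n<(k+1)!$ is regular and satisfies (41). It exceeds $n^{-1/p}$ by a factor of at most $C(\log n)^{1/p}$ for $n\ge2$. With this sequence the window, Epanechnikov and Gaussian estimates all obey the universal strong law.

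Our last statement applies the Banach space valued law to conditional distributions.

**Corollary 17.** *Suppose that $K$ and $(h_n)$ satisfy one of the sufficient conditions for $U(1)$ above. Let $Y$ take values in a complete separable metric space $(\mathcal Y,\varrho)$, with $\mathbb E\varrho(Y,y_0)<\infty$ for some $y_0$. Let $\Pi_x$ be the conditional law of $Y$ given $X=x$, and let $\widehat\Pi_{n,x}$ be (1) with $Y_i$ replaced by the point mass at $Y_i$. Then, for $\mu$-almost every $x$, the Wasserstein distance satisfies*
$$
W_1(\widehat\Pi_{n,x},\Pi_x)\to0\quad\text{almost surely}.\tag{42}
$$

**Proof.** Evaluation embeds $\mathcal Y$ isometrically into the dual of the space of Lipschitz functions vanishing at $y_0$. Let $V$ be the closed span of the image, which is separable. Almost surely the denominator in (1) is eventually positive. By Kantorovich–Rubinstein duality, $\|m_n(x)-m(x)\|$ for the embedded responses then equals the distance in (42). ∎
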